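# Whole-Spectrum Hessian Sparsification and Dimension-Free Superlinear Convergence for Entropic-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton-type solvers for entropic-regularized optimal transport (OT) delete off-diagonal entries of the dual Hessian. Wang & Qiu (2025) proved that deletion moves the two extreme eigenvalues inward, and deduced a linear rate for their sparse-plus-low-rank (SPLR) method. Two issues remain: that theorem does not measure how well the sparse matrix approximates the Hessian, and the rate depends on the problem size. In this paper, we control the whole spectrum. For a deterministic scheme that keeps less than a fraction $\rho$ of the entries, the eigenvalues of the Hessian relative to its sparsification satisfy $\sum_k(\lambda_k-1)^2\le 8/\rho$, whatever the size, cost, marginals and regularization. A rank-$r$ correction therefore leaves a relative error $O((\rho r)^{-1/2})$, and we show that no deletion scheme achieves a better order. We then give a restarted SPLR method whose error after $k_0+k$ iterations is at most $(c_0/(\rho k))^k$. Here $c_0$ is an absolute constant, and $k_0$ is quadratic in the inverse regularization and independent of the size and the marginals.

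## 1. Introduction

Optimal transport compares two distributions through the cheapest way of moving one onto the other. Given positive probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$, a cost matrix $M$ and a parameter $\eta>0$, its entropic-regularized form is

$$\min\Big\{\langle T,M\rangle+\eta\sum_{i,j}T_{ij}(\log T_{ij}-1):\ T\mathbf 1=a,\ T^T\mathbf 1=b,\ T\ge0\Big\}.\tag{1}$$

Put $C=(M-\min M)/\eta$ and $\kappa=\max_{i,j}C_{ij}$. We attach a variable $x_i$ to each row and a variable $x_j$ to each column. The dual problem is to minimize

$$f(x)=\sum_{i,j}T_{ij}(x)-\sum_i a_ix_i+\sum_j b_jx_j,\qquad T_{ij}(x)=a_ib_je^{x_i-x_j-C_{ij}}.\tag{2}$$

A minimizer $x^*$ exists and is unique up to adding a constant, and $T^*=T(x^*)$ solves (1). We write $f^*=f(x^*)$. After an affine change of variables, the objective of Wang & Qiu (2025) equals $\eta f$ plus a constant.

The Hessian of $f$ is dense. The SPLR method of Wang & Qiu replaces it by the sum of a sparsified Hessian, a rank-two secant term and a diagonal shift. Their main spectral result, Theorem 3.3, states that deleting an entry strictly raises the smallest eigenvalue and strictly lowers the largest, provided that some power of the sparser matrix is entrywise positive. From this they obtain linear convergence (their Theorem 5.3), with a factor determined by the extreme Hessian eigenvalues on a level set. They observe superlinear-like behavior in experiments, and ask whether SPLR and related solvers have dimension-independent rates.

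Monotonicity of the extreme eigenvalues cannot settle these points. It favors the sparsest scheme, and it gives the low-rank term no role. We study instead all eigenvalues of the Hessian *relative to* its sparsification.

**Contribution** Our results are as follows.

1. We bound the relative sparsification error in Frobenius norm by a function of the density alone (Theorem 3.2). The resulting trade-off between density and rank is optimal up to a constant among all deletion schemes (Theorem 3.4).
2. We give a restarted SPLR method with a fixed density and a rank-two correction. Its inner iterations converge superlinearly, with a sharp exponent (Theorem 5.1 and Proposition 5.2).
3. We prove a global superlinear rate that is independent of $n,m,a,b$. The cost and the regularization affect only the length of an initial phase (Theorem 5.3). This answers the question of Wang & Qiu for the restarted method. We do not claim this rate for their unmodified algorithm.

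**Notation** Rows $i\in[n]$ and columns $j\in[m]$ are the two disjoint sides of a bipartite graph, and $v,w$ denote vertices on either side. Let $\mu=(a,b)\in\mathbb R^{n+m}$. Quotients, products $\circ$, absolute values, scalar functions and inequalities of vectors are entrywise. We write $\operatorname{osc}(u)=\max u-\min u$ and $\|u\|_A^2=u^TAu$. The symbol $\preceq$ is the semidefinite order, and $J_p$ is the $p\times p$ matrix of ones.

## 2. Related Work

**Sparse Newton methods for OT** Brauer et al. (2017) combine Newton's method with conjugate gradients (CG). Hessian sparsification was developed by Tang et al. (2024) and Tang & Qiu (2024). The latter work and Pan et al. (2026) obtain local quadratic convergence by letting the sparsification error vanish with the gradient, so the density is not kept bounded away from one. Qiu (2026) extends the linear rate of SPLR to a GPU variant, again with an instance-dependent factor.

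**Dimension-independent rates** The Sinkhorn algorithm has a dimension-free linear rate, with constants exponential in $\kappa$ (Franklin & Lorenz, 1989; Carlier, 2022). He (2026) replaces $\kappa$ by a bound on the bulk of the costs. These iteration counts are linear in $\log(1/\varepsilon)$. Ours is sublinear in $\log(1/\varepsilon)$ and polynomial in $\kappa$, but each iteration also needs a sparse solve.

**Graph algorithms** Spectral sparsifiers (Batson et al., 2012) need no low-rank term, but they reweight the retained entries and so are not deletion schemes. Graph methods also give strong arithmetic bounds for (1) (Cohen et al., 2017; Allen-Zhu et al., 2017; Chen et al., 2022). We count iterations and do not improve those arithmetic bounds.

**Sources of the techniques** Bounding the number of large eigenvalues of a dense graph by a Frobenius norm is familiar from weak regularity (Frieze & Kannan, 1999; Oveis Gharan & Trevisan, 2013). Our new step is a truncation that makes this argument work for arbitrary weights and in the relative norm. The link between BFGS and CG is due to Shanno (1978) and Nazareth (1979). The passage from a Frobenius bound to superlinear CG convergence is due to Winther (1980); see also Karátson (2005).

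Our initial phase uses an exponential regularizer as in Cohen et al. (2017), decreased geometrically as in Marteau-Ferey et al. (2019). We analyze it with a discrete Kato-type norm, in the spirit of the fixed-point argument of Tevzadze (2008). Liu et al. (2026) use sup-norm estimates for inverse M-matrices in a different path-following problem.

## 3. Understanding the Whole Spectrum

### 3.1. Background

For a positive $n\times m$ matrix $T$ and a scheme $\Omega\subseteq[n]\times[m]$, let $T_\Omega$ agree with $T$ on $\Omega$ and vanish elsewhere. Define

$$W=\begin{bmatrix}0&T\\T^T&0\end{bmatrix},\qquad H=\operatorname{diag}(W\mathbf 1)-W,\qquad H_\Omega=\operatorname{diag}(W\mathbf 1)-W_\Omega,$$

where $W_\Omega$ is built from $T_\Omega$ in the same way. For $T=T(x)$, the Hessian of $f$ is $H$, and its gradient is $g(x)=(T\mathbf 1-a,\ b-T^T\mathbf 1)$.

The matrices of Wang & Qiu are obtained by conjugating with $\operatorname{diag}(I_n,-I_m)$, dividing by $\eta$, and deleting the last row and column. The first two operations preserve relative eigenvalues, and Theorem 3.2 allows the third.

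### 3.2. Relative eigenvalues of the sparsified Hessian

We keep an entry when it is large within both its own row and its own column.

**Definition 3.1** (Row-column scheme). Let $\rho\in(0,1]$. Let $\theta_i$ be the $\lceil\rho m\rceil$-th largest entry of row $i$ of $T$, and $\theta_j$ the $\lceil\rho n\rceil$-th largest entry of column $j$, counted with multiplicity. Set

$$\Omega_\rho=\{(i,j):T_{ij}>\max(\theta_i,\theta_j)\}.$$

This scheme has fewer than $\rho m$ entries per row and fewer than $\rho n$ per column. Linear-time selection finds it in $O(nm)$ operations.

**Theorem 3.2.** *Let $T>0$ and $\Omega\supseteq\Omega_\rho$, and let $S\ge0$ be any vector. Let $A=H+\operatorname{diag}(S)$ and $P=H_\Omega+\operatorname{diag}(S)$, or let $A$ and $P$ be their principal submatrices on a common index set. Exclude the trivial case $A=P=H$. Then $P$ is positive definite, and the eigenvalues $\lambda_k$ of $P^{-1}A$ lie in $[0,2]$ and satisfy*

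$$\sum_k(\lambda_k-1)^2\le\frac8\rho.\tag{3}$$

At most $8/(\rho\varepsilon^2)$ eigenvalues can therefore differ from one by more than $\varepsilon$. A low-rank term can correct these directions.

**Corollary 3.3.** *In the same setting, let $r$ be a nonnegative integer with $\varepsilon=\sqrt{8/(\rho(r+1))}<1$. There is a symmetric matrix $Z$ of rank at most $r$ such that*

$$(1-\varepsilon)(P+Z)\preceq A\preceq(1+\varepsilon)(P+Z).\tag{4}$$

*In particular, the ordinary eigenvalues, in increasing order, satisfy*

$$(1-\varepsilon)\lambda_{k-r}(P)\le\lambda_k(A)\le(1+\varepsilon)\lambda_{k+r}(P)$$

*whenever the indices are in range.*

### 3.3. Sharpness

No other choice of entries improves the order of (3) or (4).

**Theorem 3.4.** *Let $\rho\le1/64$, and let $r\ge1/\rho$ be an integer. For arbitrarily large $n=m$ there is a positive plan $T$ with uniform marginals such that, for every $\Omega$ with $|\Omega|\le\rho n^2$, at least $r$ eigenvalues of $H_\Omega^{-1}H$ are at most $1-\varepsilon_0$, where*

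$$\varepsilon_0=\frac1{400\sqrt{\rho r}}.$$

*Hence $\sum_k(\lambda_k-1)^2\ge400^{-2}/\rho$. Moreover, (4) with $A=H$, $P=H_\Omega$ and $\operatorname{rank}Z<r$ forces $\varepsilon\ge\varepsilon_0$.*

Every positive plan solves (1) for its own marginals and the cost $M=-\eta\log T$, so these examples occur at optimal solutions.

Ranking within rows and columns matters. Wang & Qiu keep the globally largest entries, together with the first row and column, and that rule does not satisfy (3).

*Example 3.5.* Take $n=m=2p$, $\rho\le1/4$ and, up to normalization, $T=\operatorname{diag}(J_p,I_p/n)+J_n/n^2$. The global rule keeps nothing in the second diagonal block. Let $z$ be supported on that block, with equal values on row $l$ and column $l$ for every $l$. Then

$$z^TH_\Omega z=2\|z\|_2^2/n,\qquad z^T(H_\Omega-H)z\ge\|z\|_2^2/n.$$

Thus at least $p-1$ relative eigenvalues are at most $1/2$, even after the last coordinate is removed.

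### 3.4. Summary

1. Theorem 3.2 controls every eigenvalue. It assumes no connectivity, spectral gap or approximate sparsity of the plan.
2. It covers every scheme containing $\Omega_\rho$. Adding $\Omega_\rho$ to the scheme of Wang & Qiu retains their eigenvalue guarantees and gains (3).
3. The product of density and rank determines the worst-case accuracy of a sparse-plus-low-rank model, uniformly over sparse and dense plans.

## 4. The Restarted Sparse-Plus-Low-Rank Method

### 4.1. Overview

The method runs in cycles. Each cycle freezes a quadratic model of

$$\varphi_\tau(x)=f(x)+\tau\sum_v\mu_v\cosh x_v,$$

applies SPLR iterations with exact line search to that model, and ends with a diagonal correction.

---

**Algorithm 1** Restarted SPLR

**Input:** density $\rho\in(0,1]$ and a budget of inner iterations. Set $x^0=0$.

For $t=0,1,2,\dots$, with $\tau_t$ and $\ell_t$ given by (6):

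1. At $x^t$, compute $F=\nabla\varphi_{\tau_t}$, $S=\tau_t\,\mu\circ\cosh x^t$ and $A=H+\operatorname{diag}(S)$. Let $\Lambda$ be the diagonal part of $A$.
2. Choose $\Omega$ with $\Omega_\rho\subseteq\Omega\subsetneq[n]\times[m]$, for instance $\Omega=\Omega_\rho$. Factor $P=H_\Omega+\operatorname{diag}(S)$.
3. Set $d_0=0$, $F_0=F$ and $B_0=P$. For $k=0,\dots,\ell_t-1$, while the budget lasts, compute
$$p=-B_k^{-1}F_k,\qquad s=-\frac{F_k^Tp}{p^TAp}\,p,\qquad y=As,$$
$$d_{k+1}=d_k+s,\qquad F_{k+1}=F_k+y,\qquad B_{k+1}=P+\frac{yy^T}{y^Ts}-\frac{Pss^TP}{s^TPs}.$$
If $F_k=0$, the remaining iterations of the cycle are idle but are counted.
4. If $\ell$ iterations were performed, set $x^{t+1}=x^t+d_\ell-\Lambda^{-1}F_\ell$. Return this point if the budget is exhausted.

---

### 4.2. Low-rank terms

The matrix $B_{k+1}$ is the rank-two update used by Wang & Qiu. Its inverse is

$$B_{k+1}^{-1}=\Big(I-\frac{sy^T}{y^Ts}\Big)P^{-1}\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}.\tag{5}$$

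An iteration thus costs one solve with $P$ and $O(nm)$ further operations, as in the original method. Exponentials, selection and factorization are needed only once per cycle.

### 4.3. Shift and cycle lengths

Let $L=\lceil5(\kappa+1)+\log(1/\rho)\rceil$, $K=e^L$ and $\ell_0=\lceil1100L/\rho\rceil$. We use

$$\tau_t=\begin{cases}\max\{20\cdot0.97^t,K^{-14}\},&t<500L,\\0,&t\ge500L,\end{cases}\qquad
\ell_t=\begin{cases}\ell_0,&t<510L,\\2^{\lfloor(t-510L)/2\rfloor}\ell_0,&t\ge510L.\end{cases}\tag{6}$$

The inequality $|\sinh|\le\cosh$ lets the shift decrease by a constant factor per cycle. Step 4 converts a small energy error into a small entrywise error, with no loss depending on the dimension. The constants are chosen to keep the proofs short and are far from practical values.

## 5. Convergence Analysis

All statements assume exact arithmetic. We begin with a single cycle.

**Theorem 5.1.** *Let $A,P$ be as in Theorem 3.2, and suppose $Ad^*=-F$. Let $\gamma\in(0,1]$ be a lower bound on the positive eigenvalues of $P^{-1}A$. After $\ell\ge1$ iterations of Step 3,*

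$$\|d_\ell-d^*\|_A\le\xi_\ell\|d^*\|_A,\qquad\xi_\ell=\min\Big\{1,\ \gamma^{-32/\rho}\Big(\frac{128}{\rho\ell}\Big)^{\ell/2}\Big\}.$$

The dependence on $\rho\ell$ cannot be improved.

**Proposition 5.2.** *Let $\rho\le1/64$ and $\ell\ge1/\rho$. There are arbitrarily large positive plans and vectors $F=-Hd^*\neq0$ for which, with $A=H$ and $P=H_{\Omega_\rho}$,*

$$\|d_\ell-d^*\|_A\ge\Big(\frac{10^{-6}}{\rho\ell}\Big)^{\ell/2}\|d^*\|_A.$$

The rate of a single cycle carries over to the nonlinear problem.

**Theorem 5.3.** *There is an absolute constant $c_0$ with the following property. For any $n,m,a,b,M,\eta$ and $\rho\in(0,1]$, let*

$$k_0=510L\ell_0=O\big(\rho^{-1}(1+\kappa+\log\rho^{-1})^2\big).$$

*For every $k\ge1$, the point $x$ returned by Algorithm 1 after a total of $k_0+k$ inner iterations satisfies*

$$f(x)-f^*\le\Big(\frac{c_0}{\rho k}\Big)^k,\qquad\max_{i,j}\Big|\log\frac{T_{ij}(x)}{T^*_{ij}}\Big|\le\Big(\frac{c_0}{\rho k}\Big)^{k/2}.$$

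*The run uses $O(L+\log k)$ factorizations.*

**Corollary 5.4.** *For $0<\varepsilon<1$, Algorithm 1 reaches $f(x)-f^*\le\varepsilon$ within*

$$O\Big(\frac{(1+\kappa+\log\rho^{-1})^2}{\rho}+\frac{\log(1/\varepsilon)}{\log(2+\rho\log(1/\varepsilon))}\Big)$$

*iterations, where the implied constant is absolute.*

For a fixed instance, CG terminates within $n+m$ steps. The bounds above do not rely on this, and they remain informative for iteration counts far below $n+m$.

## 6. Conclusion

Keeping the entries that are large in their own row and column approximates every OT Hessian well outside a subspace whose dimension depends only on the density and the accuracy. This gives the optimal order of the density-rank trade-off, and a dimension-free superlinear rate for a restarted SPLR method.

Our study is theoretical, and the method has not been tested numerically. We do not know whether the quadratic dependence of $k_0$ on $\kappa$ is necessary for this type of method, or whether the same rate holds without freezing the model.

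## A. Proofs of Theorems

### A.1. Technical Lemmas

These lemmas are needed only for Theorem 5.3.

Fix $x$ and $\tau>0$, and define $F,S,A$ as in Algorithm 1. The matrix $A$ has nonpositive off-diagonal entries and $A\mathbf 1=S>0$. Hence $A^{-1}$ is entrywise nonnegative and $A^{-1}S=\mathbf 1$. Define

$$\|z\|_\star=\big\|A^{-1}|z|\big\|_\infty,\qquad\nu(x,\tau)=\|F\|_\star.$$

This norm depends on $(x,\tau)$ and is monotone in $|z|$. It satisfies $\|S\|_\star=1$ and $\|u\|_\infty\le\|Au\|_\star$.

**Lemma A.1.** *Write $\nu=\nu(x,\tau)$.*

*(a) If $\nu\le1/20$ and $\epsilon=\|F+Ad\|_\star\le1/200$, then $\nu(x+d,\tau)\le\nu/7+3\epsilon/2$.*

*(b) For $0\le\omega<1$, we have $\nu(x,(1-\omega)\tau)\le(\nu+\omega)/(1-\omega)$.*

*Proof.* Put

$$\Gamma(u,z)_v=\sum_wW_{vw}|u_v-u_w||z_v-z_w|+S_v|u_vz_v|.$$

Expansion gives $\Gamma(u,u)=2u\circ Au-A(u\circ u)$. Therefore

$$0\le A^{-1}\Gamma(u,u)=2A^{-1}(u\circ Au)-u\circ u\le2\|Au\|_\star^2\,\mathbf 1.$$

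For every $c>0$ we have $2\Gamma(u,z)\le c\,\Gamma(u,u)+c^{-1}\Gamma(z,z)$. Optimizing over $c$ yields

$$\|\Gamma(u,z)\|_\star\le2\|Au\|_\star\|Az\|_\star.\tag{7}$$

(a) Let $h=\|Ad\|_\star$, so that $\|d\|_\infty\le h\le\nu+\epsilon\le0.055$. Let $F_+$ and $A_+$ be the gradient and Hessian of $\varphi_\tau$ at $x+d$. For scalars $y$ and $|z|\le1/2$,

$$|e^z-1-z|\le z^2,\qquad|\sinh(y+z)-\sinh y-z\cosh y|\le z^2\cosh y,$$

$$|e^z-1|\le2|z|,\qquad|\cosh(y+z)-\cosh y|\le2|z|\cosh y.$$

Applying these term by term gives

$$|F_+-F-Ad|\le\Gamma(d,d),\qquad|(A_+-A)u|\le2\Gamma(d,u).\tag{8}$$

Take $u=A_+^{-1}|F_+|$, so that $Au=|F_+|-(A_+-A)u$. By (7) and (8),

$$\|Au\|_\star\le\epsilon+2h^2+4h\|Au\|_\star.$$

Consequently

$$\nu(x+d,\tau)=\|u\|_\infty\le\frac{\epsilon+0.11(\nu+\epsilon)}{0.78}\le\frac\nu7+\frac{3\epsilon}2.$$

(b) The new Hessian is $A'=A-\omega\operatorname{diag}(S)$. The new gradient satisfies $|F'|\le|F|+\omega S$, because $|\sinh|\le\cosh$. For $u=A'^{-1}|F'|$ we have $Au=|F'|+\omega S\circ u$. Hence $\|u\|_\infty\le\nu+\omega+\omega\|u\|_\infty$. $\square$

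**Lemma A.2.** *We have $\operatorname{osc}(x^*)\le2\kappa$. If $\nu(x,\tau)\le1/20$, then $\|x\|_\infty\le2\kappa+0.06$.*

*Proof.* The optimality conditions are

$$e^{x_j^*}=\sum_ia_ie^{x_i^*-C_{ij}},\qquad e^{-x_i^*}=\sum_jb_je^{-x_j^*-C_{ij}}.$$

The first shows that the column variables differ by at most $\kappa$. The second places each row variable in $[\min_jx_j^*,\ \max_jx_j^*+\kappa]$. This proves the first claim.

Run exact Newton steps for $\varphi_\tau$ from $x$. By Lemma A.1(a) with $\epsilon=0$, their sup norms sum to at most $\frac1{20}\cdot\frac76<0.06$. The iterates therefore converge, and their limit $z$ is stationary. It remains to show that $\|z\|_\infty\le2\kappa$.

Normalize $\min x^*=0$, and suppose that $z-x^*$ has a positive maximum at $v$. The function $g_v(x)$ is nondecreasing in each difference $x_v-x_w$, so $g_v(z)\ge g_v(x^*)=0$. Also $\sinh z_v>0$, which contradicts stationarity. Hence $z\le x^*\le2\kappa$. Normalizing $\max x^*=0$ and considering a negative minimum gives $z\ge-2\kappa$. $\square$

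**Lemma A.3.** *Let $H$ be built from a matrix with $T_{ij}\ge a_ib_j/K$. Put $\bar u_a=\sum_ia_iu_i$ and $\bar u_b=\sum_jb_ju_j$. Then*

$$\sum_v\mu_v(u_v-\bar u_b)^2\le Ku^THu,\qquad\operatorname{osc}(u)\le4K\|Hu/\mu\|_\infty.$$

*Proof.* The left side of the first inequality equals $\sum_{i,j}a_ib_j(u_i-u_j)^2$, which proves it.

Since $\sum_v\mu_v=2$, centering $u$ shows that

$$|z^Tu|\le\|z/\mu\|_\infty\operatorname{osc}(u)\quad\text{whenever }z^T\mathbf 1=0.\tag{9}$$

Let $h=K\|Hu/\mu\|_\infty$. Evaluating $Hu$ at a maximizer of $u$ shows that $\max u$ exceeds the mean on the opposite side by at most $h$. The analogous statement holds for $\min u$. Thus $\operatorname{osc}(u)\le2h+|\bar u_a-\bar u_b|$. By Jensen's inequality and (9),

$$(\bar u_a-\bar u_b)^2\le Ku^THu\le h\operatorname{osc}(u).$$

These two bounds imply $\operatorname{osc}(u)\le4h$. $\square$

Define the convex set $D=\{x:\operatorname{osc}(x)\le4\kappa+1\}$. On $D$,

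$$a_ib_j/K\le T_{ij}(x)\le Ka_ib_j.\tag{10}$$

**Lemma A.4.** *Consider a cycle at $x\in D$. Suppose that either $\tau=0$, or $K^{-14}\le\tau\le20$ and $\|x\|_\infty\le2\kappa+1$. Then Theorem 5.1 applies with $\gamma=K^{-16}$, and the step $d=d_\ell-\Lambda^{-1}F_\ell$ satisfies*

$$\|(F+Ad)/\mu\|_\infty\le K^3\xi_\ell\|d^*\|_A.$$

*Proof.* By diagonal dominance and (10), $P\preceq2K\operatorname{diag}(\mu)+\operatorname{diag}(S)$. If $\tau>0$, then $A\succeq\operatorname{diag}(S)\succeq\tau\operatorname{diag}(\mu)$, so $P\preceq(2K/\tau+1)A\preceq K^{16}A$.

If $\tau=0$, then $F^T\mathbf 1=0$, so $d^*$ exists. An eigenvector $u$ of $P^{-1}A$ with positive eigenvalue is $P$-orthogonal to $\mathbf 1$. Lemma A.3 then gives

$$\|u\|_P^2\le\|u-\bar u_b\mathbf 1\|_P^2\le2K^2\|u\|_A^2.$$

Hence $\gamma=K^{-16}$ is valid in both cases.

Since $A=\Lambda-W$, we have $F+Ad=W\Lambda^{-1}F_\ell$. From $W_{vw}\le K\mu_v\mu_w$ and $\Lambda_{ww}\ge\mu_w/K$, it follows that $|F+Ad|\le K^2\|F_\ell\|_1\,\mu$.

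Let $\sigma$ be the sign vector of $F_\ell$. As $\|S\|_1\le40K$ and $K\ge e^5$, we have $\|\sigma\|_A^2\le44K\le K^2$. Finally,

$$\|F_\ell\|_1=\sigma^TA(d_\ell-d^*)\le K\xi_\ell\|d^*\|_A.\qquad\square$$

### A.2. Proof of Theorem 3.2 and Corollary 3.3

First consider the full matrices, and put $R=P-A=W-W_\Omega$. We have

$$z^TPz=\sum_{(i,j)\in\Omega}T_{ij}(z_i-z_j)^2+\sum_{(i,j)\notin\Omega}T_{ij}(z_i^2+z_j^2)+\sum_vS_vz_v^2.\tag{11}$$

If this vanishes, then $z$ is constant. The constant is zero if an entry has been deleted, if $S\ne0$, or if a coordinate of $z$ is constrained to vanish. This proves positive definiteness. Formula (11) also gives

$$-P\preceq R\preceq P,\tag{12}$$

so $\lambda_k\in[0,2]$.

*Step 1: truncation.* Define

$$T'_{ij}=\min\{T_{ij},\max(\theta_i,\theta_j)\}.$$

Build $W'$ from $T'$, and let $\Delta=\operatorname{diag}(W'\mathbf 1)$, with diagonal entries $\Delta_v>0$. Outside $\Omega$ we have $T'=T$. Thus $W'=W'_\Omega+R$, and the two summands have disjoint supports. Replacing $T$ by $T'$ in (11) gives $P\succeq\Delta-W'_\Omega$.

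At least $\rho m$ entries in row $i$ of $T'$ are at least $\theta_i$, so $\Delta_i\ge\rho m\theta_i$. Likewise $\Delta_j\ge\rho n\theta_j$. Using $T'_{ij}\le\theta_i+\theta_j$, we obtain

$$\sum_{i,j}\frac{(T'_{ij})^2}{\Delta_i\Delta_j}\le\frac1{\rho m}\sum_j\sum_i\frac{T'_{ij}}{\Delta_j}+\frac1{\rho n}\sum_i\sum_j\frac{T'_{ij}}{\Delta_i}=\frac2\rho.$$

Let $\hat P,\hat R,\hat W$ be the results of multiplying $P,R,W'_\Omega$ on both sides by $\Delta^{-1/2}$. We have shown that

$$\hat P\succeq I-\hat W,\qquad\|\hat W\|_F^2+\|\hat R\|_F^2\le4/\rho.\tag{13}$$

Both (12) and (13) pass to principal submatrices. The rest of the proof uses only these two facts and positive definiteness.

*Step 2: passing to the relative norm.* Work in an orthonormal basis in which $\hat P=\operatorname{diag}(p_k)$, and put $q_k=\min(p_k,1)$. By (13), $1-q_k\le|\hat W_{kk}|$. Hence $\sum_k(1-q_k)^2\le\|\hat W\|_F^2$.

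The symmetric matrix $X=\hat P^{-1/2}\hat R\hat P^{-1/2}$ has eigenvalues $1-\lambda_k$. By (12), $\sum_lX_{kl}^2\le1$ for every $k$. Moreover, $\sum_{k,l}p_kp_lX_{kl}^2=\|\hat R\|_F^2$. Now use the scalar inequality

$$2q_kq_l+(1-q_k)^2+(1-q_l)^2=1+(q_k+q_l-1)^2\ge1.$$

Multiplying by $X_{kl}^2$ and summing over $k,l$ gives

$$\|X\|_F^2\le2\|\hat R\|_F^2+2\sum_k(1-q_k)^2\le8/\rho.$$

This is (3).

For the corollary, diagonalize $P^{-1/2}AP^{-1/2}$. Keep the $r$ eigenvalues farthest from one (all of them, if there are fewer), and replace the others by one. Write the resulting matrix as $P^{-1/2}(P+Z)P^{-1/2}$. Then $\operatorname{rank}Z\le r$, and by (3) each replaced eigenvalue is within $\varepsilon$ of one. This proves (4). The last assertion follows from the min-max principle and interlacing for a rank-$r$ perturbation. $\square$

### A.3. Proof of Theorem 3.4

Let $h=\lfloor1/(64\rho)\rfloor\ge1/(128\rho)$. Choose a power of two $q$ with $2r\le hq<4r$, and let $Q$ be a $q\times q$ Hadamard matrix. Take any integer $s\ge1$ and set $n=2hqs$. For weight vectors $w_1,\dots,w_h\in[1/2,1]^q$, define

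$$Y_l=\frac1{2qs}\Big(J_{2q}+\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes Q\operatorname{diag}(w_l)\Big)\otimes J_s,$$

$$nT=\frac12\Big(\operatorname{diag}(Y_1,\dots,Y_h)+\frac{J_n}n\Big).\tag{14}$$

The matrix $nT$ is positive and doubly stochastic, and its entries are at most $3h/(2n)$. The row and column spaces of the Hadamard terms are orthogonal to all vectors that are constant on the blocks. Hence the $hq$ numbers $(w_l)_k/(2\sqrt q)$ are singular values of $nT$.

Take all weights equal to one, and list singular values $\sigma_k$ in decreasing order. Then $\sigma_{2r}(nT)\ge\frac14\sqrt{h/r}$. On the other hand,

$$\sigma_{r+1}(nT_\Omega)\le\frac{\|nT_\Omega\|_F}{\sqrt r}\le\frac{3h\sqrt\rho}{2\sqrt r}\le\frac3{16}\sqrt{h/r}.$$

Weyl's inequality gives $\sigma_r(nT-nT_\Omega)\ge\frac1{16}\sqrt{h/r}$. The nonzero eigenvalues of $R=H_\Omega-H$ are the nonzero numbers $\pm\sigma_k(T-T_\Omega)$, and $H_\Omega\preceq2I/n$. There is therefore an $r$-dimensional subspace on which

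$$z^TRz\ge\tfrac1{32}\sqrt{h/r}\;z^TH_\Omega z\ge\varepsilon_0\,z^TH_\Omega z.$$

This proves the eigenvalue claim. If $\operatorname{rank}Z<r$, this subspace contains a nonzero vector of $\ker Z$. Testing (4) on that vector gives $\varepsilon\ge\varepsilon_0$. $\square$

### A.4. Proof of Theorem 5.1

Exact line search gives $s^TF_{k+1}=0$. By (5), the next direction is

$$-P^{-1}F_{k+1}+\frac{y^TP^{-1}F_{k+1}}{y^Ts}\,s.$$

This is the Hestenes–Stiefel direction, so Step 3 is CG with preconditioner $P$. If $A$ is singular, the vectors $P^{1/2}d_k$ stay in the range of $P^{-1/2}AP^{-1/2}$, where that matrix is positive definite.

The optimality property of CG (Nocedal & Wright, 2006, Section 5.1) states that

$$\|d_\ell-d^*\|_A=\min\{\|\pi(P^{-1}A)d^*\|_A:\ \deg\pi\le\ell,\ \pi(0)=1\}.\tag{15}$$

The choice $\pi=1$ gives the factor one.

Order the positive eigenvalues by decreasing $|\lambda_k-1|$. If there are at most $\ell$ of them, the error is zero. Otherwise take $\pi(\lambda)=\prod_{k\le\ell}(1-\lambda/\lambda_k)$. By (3), at most $32/\rho$ eigenvalues are below $1/2$. For $l>\ell$ we obtain

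$$|\pi(\lambda_l)|\le\prod_{k\le\ell}\frac{2|\lambda_k-1|}{\lambda_k}\le\gamma^{-32/\rho}\,4^\ell\prod_{k\le\ell}|\lambda_k-1|\le\gamma^{-32/\rho}\Big(\frac{128}{\rho\ell}\Big)^{\ell/2}.$$

The last step uses the arithmetic-geometric mean inequality and (3). $\square$

### A.5. Proof of Proposition 5.2

Use (14) with $r=\ell+1$, and set half of the weights in each block equal to one. Each row then attains its maximum at least $qs/2=n/(4h)\ge\rho n$ times. Hence $\Omega_\rho=\emptyset$ and $P=I/n$.

At least $\ell+1$ weights remain free, and each weight $w$ contributes the eigenvalue $1+w/(2\sqrt q)$ to $P^{-1}H$. Choose the free weights so that these eigenvalues include the $\ell+1$ Chebyshev extremal points of the interval $[1+\frac1{4\sqrt q},\,1+\frac1{2\sqrt q}]$. Let $d^*$ be the sum of one eigenvector of unit $A$-norm for each point.

The affine map from this interval to $[-1,1]$ sends $0$ to $-(8\sqrt q+3)$. Let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell$. Lagrange interpolation at the extremal points gives, for $\deg\pi\le\ell$,

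$$|\pi(0)|\le\mathcal T_\ell(8\sqrt q+3)\max_{\text{nodes}}|\pi|\le(22\sqrt q)^\ell\max_{\text{nodes}}|\pi|.$$

By (15), the squared relative error is at least $(\ell+1)^{-1}(484q)^{-\ell}$. The claim follows from $q\le1024\rho\ell$ and $\ell+1\le2^\ell$. $\square$

### A.6. Proof of Theorem 5.3

Take $\gamma=K^{-16}$, and put $\chi(\ell)=(350/(\rho\ell))^{\ell/2}$. We have $K^{544/\rho}\le e^{\ell_0/2}$, $128e<350$ and $\rho\ell_0\ge5500$. Therefore

$$K^{32}\xi_\ell\le e^{\ell_0/2}\chi(\ell)\quad(\ell\ge1),\qquad K^{32}\xi_\ell\le\chi(\ell)\le3^{-\ell}\quad(\ell\ge\ell_0).\tag{16}$$

*Step 1: cycles with a positive shift.* We show by induction that $\nu_t=\nu(x^t,\tau_t)\le1/20$ for $t<500L$. At $t=0$ we have $0<T_{ij}\le a_ib_j$, so $|F|\le\mu=S/20$.

Assume the claim at $t$. By Lemma A.2, Lemma A.4 applies. Since $\|F\|_1=S^TA^{-1}|F|\le40K\nu_t$,

$$\|d^*\|_A^2\le\|F\|_1\|d^*\|_\infty\le40K\nu_t^2\le K^2.$$

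As $\mu\le K^{14}S$, Lemma A.4 and (16) give $\|F+Ad\|_\star\le K^{18}\xi_{\ell_0}\le K^{-14}$. Lemma A.1(a) yields

$$\nu(x^{t+1},\tau_t)\le\nu_t/7+\tfrac32K^{-14}\le0.015.\tag{17}$$

Lemma A.1(b) with $\omega\le0.03$ completes the induction, because $0.045/0.97<1/20$.

For $480L\le t<500L$, the shift equals $K^{-14}$. Iterating (17) over these cycles gives

$$\nu(x^{500L},K^{-14})\le7^{-20L}+\tfrac74K^{-14}\le2K^{-14}.$$

At this point and with this shift, let $u=A^{-1}|F|\ge0$. Then $|F|=Au\le\Lambda u\le4K^{-13}\mu$, since $\Lambda_{vv}\le2K\mu_v$. The regularizer contributes at most $K^{-13}\mu$ to $|F|$. Define

$$\delta(x)=\|g(x)/\mu\|_\infty,\qquad E(x)=K^{12}\delta(x),\qquad E_t=E(x^t).$$

We have proved that $E_{500L}\le5/K\le1/4$. By Lemma A.2, $\operatorname{osc}(x^{500L})\le4\kappa+0.12$.

*Step 2: a cycle without shift.* Suppose that $x\in D$ and $E=E(x)\le1/4$, and write $\delta=\delta(x)$. By (9) and Lemma A.3, $\|d^*\|_A^2\le4K\delta^2\le K^2\delta^2$. For any cycle length $\ell\ge1$, Lemma A.4 gives

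$$\|(g+Hd)/\mu\|_\infty\le K^4\xi_\ell\delta.$$

Since $\xi_\ell\le1$, Lemma A.3 gives $\operatorname{osc}(d)\le8K^5\delta\le E/K^6$. The inequality $|e^z-1-z|\le z^2$ and (10) then imply

$$|g(x+d)-g-Hd|\le K\operatorname{osc}(d)^2\mu\le K^{12}\delta^2\mu.$$

Combining the two residual estimates, we obtain

$$E(x+d)\le(E+K^4\xi_\ell)\,E.\tag{18}$$

By (16), each complete cycle at least halves $E$. The oscillations of all steps after $x^{500L}$, including a final incomplete one, thus sum to at most $K^{-6}/2$. By induction, all later points lie in $D$, and (18) applies to every later cycle.

*Step 3: the end of the initial phase.* For $500L\le t<510L$, as long as $E_t>\chi(\ell_0)$, inequalities (16) and (18) give $2E_{t+1}\le(2E_t)^2$. Moreover, $\ell_0\le K^3$, so $\ell_0^2\le2^{10L}$ and

$$\chi(\ell_0)\ge2^{-\ell_0^2}\ge2^{-2^{10L}}.$$

Since $E_t$ is nonincreasing and $2E_{500L}\le1/2$, we conclude that $E_{510L}\le\chi(\ell_0)$. Exactly $k_0$ iterations have been used so far.

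*Step 4: the superlinear phase.* We claim that $E_t\le\chi(\ell_t)$ for $t\ge510L$. Whenever this holds, (18) gives $E_{t+1}\le2\chi(\ell_t)E_t\le\chi(\ell_t)$. Each length $\ell$ is used twice. After those two cycles,

$$E\le4\chi(\ell)^3\le2^{-\ell}\chi(\ell)^2=\chi(2\ell),$$

which proves the claim.

Let $n_1,\dots,n_J$ be the lengths of the cycles making up the last $k$ iterations. Only the last cycle can be incomplete. If its index is $t$, then $E_t\le\chi(\ell_t)\le\chi(n_J)$. By (16) and (18), that cycle multiplies $E$ by at most $2e^{\ell_0/2}\chi(n_J)$. The extra factor $e^{\ell_0/2}$ is absorbed by $E_{510L}\le3^{-\ell_0}$. The output therefore satisfies

$$E(x)\le\prod_{l=1}^J2\chi(n_l)\le\Big(\frac{1400}{\rho k}\Big)^{k/2}\exp\Big(\frac12\sum_ln_l\log\frac k{n_l}\Big).$$

We have $\log y\le\sqrt y$, and the complete cycles use each term of a doubling sequence at most twice. Hence

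$$\sum_ln_l\log\frac k{n_l}\le\sqrt k\sum_l\sqrt{n_l}\le\Big(\frac2{1-2^{-1/2}}+1\Big)k\le8k.$$

Thus $E(x)\le(c_0/(\rho k))^{k/2}$ with $c_0=1400e^8$.

*Step 5: the two error measures.* We have $g(x)=\bar H(x-x^*)$, where $\bar H$ is the average of the Hessian over the segment from $x^*$ to $x$. This segment lies in $D$, so Lemma A.3 applies to $\bar H$. Therefore

$$\max_{i,j}\Big|\log\frac{T_{ij}(x)}{T^*_{ij}}\Big|\le\operatorname{osc}(x-x^*)\le4K\delta(x)\le E(x).$$

Convexity and (9) give $f(x)-f^*\le g(x)^T(x-x^*)\le E(x)^2$. Finally, the number of cycles is $510L+J=O(L+\log k)$. $\square$

### A.7. Proof of Corollary 5.4

Put $y=\rho\log(1/\varepsilon)$ and $k=\lceil c\rho^{-1}(1+y/\log(2+y))\rceil$. For a sufficiently large absolute constant $c\ge2$, we have $\rho k/c_0\ge\sqrt{2+y}$ for all $y>0$. Hence $k\log(\rho k/c_0)\ge\log(1/\varepsilon)$, and Theorem 5.3 gives the claim. $\square$
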